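\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\Fbb}{\mathbb{F}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{|}{|}
\DeclarePairedDelimiter\set{\lbrace}{\rbrace}
\DeclarePairedDelimiter\paren{\lparen}{\rparen}
\DeclarePairedDelimiter\bra{\langle}{|}
\DeclarePairedDelimiter\ket{|}{\rangle}
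\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Ancilla Cost of Pauli Sampling and\\ Hamiltonian Block Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kale and Kallaugher block-encode an unknown $n$-qubit Hamiltonian $H$ from its
time evolution using about $2n$ ancilla qubits, and sample from its Pauli
spectrum using about $3n$. We determine, at constant accuracy, what it costs to
use fewer.

Suppose that $H$ is traceless with at most $s$ Pauli terms, that
$\|H\|_\infty\le1$, and that its normalized Frobenius norm is within a factor
of two of a known $h$. With $1\le a\le n$ ancillas, one Pauli sample takes
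forward evolution time
\[
  \Theta\left(\frac1h\,\min\left\{\sqrt s,\ 2^{n/2},\
  \frac1h+2^{(n-a)/2}\right\}\right).
\]
The lower bound assumes, for a small constant $c$, that either $h\le c$ and
$s\ge n^5$, or $h\le c/\sqrt n$. The part of it that depends on $a$ holds even
for adaptive algorithms with unlimited classical memory, arbitrarily fast
control, and controlled and inverse evolution. In particular, sampling from the
Pauli spectrum of a general Hamiltonian or unitary, to small constant error and
at polynomial cost, needs $n-O(\log n)$ ancillas.

We also show that a fixed circuit with $a$ ancillas that block-encodes every
$H$ to operator-norm error below $1/2$ makes at least $2^{n-a-1}$ uncontrolled
queries. For constant error, and $a$ between a constant and $n$, this is tight
up to a constant factor.
\end{abstract}

\section{Introduction}
An unknown Hamiltonian $H$ on $n$ qubits can be probed by letting a system
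evolve under it. A query applies $e^{-iHt}$ for a duration $t$ of our choice,
and an algorithm pays for the sum of these durations. Hamiltonian property
testing, introduced in~\cite{BCO26}, asks which questions about the structure of
$H$ can be answered cheaply in this way.

Kale and Kallaugher~\cite{KK26} recently derived testers for six properties
from two primitives. The first is a block encoding of $H$, built from forward,
uncontrolled evolution. The second uses it to sample from the Pauli spectrum of
$H$ in time $\Ot(\norm{H}_2^{-2})$. Both use little time, but together they
need more than $3n$ ancilla qubits, so the tester is four times the size of the
system being tested. About $2n$ ancillas hold a coherent average over all
Paulis, which substitutes for controlled evolution. Another $n$ hold half of a
maximally entangled state. We ask how many of these qubits can be removed, and
at what price.

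\subsection{Pauli Sampling with Limited Memory}
Expand $H=\sum_P\wh H(P)P$ over $\Pbb_n=\set{I,X,Y,Z}^{\otimes n}$. To
\emph{Pauli sample} is to output $P$ with probability close to
$\wh H(P)^2/\norm{H}_2^2$. The standard method, introduced for unitaries
in~\cite{MO10}, applies the operator to half of a maximally entangled state and
measures in the Bell basis. As in superdense coding, the $n$ entangled ancillas
let a single measurement read all $2n$ bits of the name of $P$.

The other $2n$ ancillas of~\cite{KK26} are easy to remove from their sampler.
They point out that a randomized average~\cite{Z25} could replace the coherent
one, using more queries but no more evolution time. The entangled ancillas are
harder to remove. With $a<n$ of them, one measurement reveals at most $n+a$ bits
of $P$. This does not yet give a lower bound, since an algorithm can learn some
bits, isolate the terms of $H$ that agree with them, and then learn the rest.
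Indeed, several testing and learning problems have efficient algorithms with no
ancillas at all~\cite{BCO26,ADE25,CY26}.

Exponential lower bounds for learning dynamics with limited memory are known in
other settings. Those of~\cite{ACQ22,CCHL21} concern protocols that measure
after every query. Those of~\cite{CZSJ22,CG25}, some of which allow queries to
be chained, concern Pauli channels. A Pauli channel applies a fresh random Pauli
each time, whereas amplitudes under a Hamiltonian can build up across queries.
We are not aware of an earlier memory lower bound for Pauli sampling that lets
all $n+a$ qubits stay coherent from one query to the next.

\subsection{Our Results}
Our main result gives the evolution time of Pauli sampling as a function of the
number of ancillas, the sparsity and the norm, with no logarithmic gaps. We
assume throughout that $H$ is traceless and $\norm{H}_\infty\le1$.

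\begin{theorem}[Informal version of Corollary~\ref{cor:tight}]
\label{thm:inf-main}
Let $H$ have at most $s$ terms, and let $\norm{H}_2$ be within a factor of two
of a known $h$. Suppose that $h\le c$ and $s\ge n^5$, or that $h\le c/\sqrt n$,
where $c$ is a small constant. With $1\le a\le n$ ancillas, the forward
evolution time needed for one Pauli sample of constant accuracy is
\[
  \Theta\paren*{\frac1h\,\min\set*{\sqrt s,\ 2^{n/2},\ \frac1h+2^{(n-a)/2}}}.
\]
\end{theorem}

When $h^{-2}\le s\le2^n$ there are three regimes. The time $h^{-2}$, which
\cite{KK26} achieve with $3n$ ancillas, is achievable with $n-2\log_2(1/h)$.
Below that point, every two ancillas removed double the time. At $n-\log_2s$
ancillas the time reaches $\sqrt s/h$, and all but one of the remaining
ancillas can then be dropped at no further cost.

Our algorithm uses only forward, uncontrolled queries. The memory lower bound
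holds in a stronger model.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower} and
Corollary~\ref{cor:unitary}]
Under the same assumptions on $h$ and $s$, Pauli sampling with $a\ge0$ ancillas
takes evolution time
\[
  \Omega\paren*{\frac1h\min\set*{\sqrt s,\ 2^{(n-a)/2}}},
\]
even with controlled and inverse evolution, intermediate measurements, unlimited
classical memory and any number of queries. Sampling from the Pauli spectrum of
an unknown unitary, to small constant error, takes $\Omega(2^{(n-a)/2})$ queries
to the unitary and its inverse.
\end{theorem}

So the maximally entangled state is, to within $O(\log n)$ qubits, the smallest
probe that gives efficient Pauli sampling in general. Time reversal gives a
quadratic advantage in several Hamiltonian testing
problems~\cite{GLZ26,ACC26}, but it gives none here once $2^{(n-a)/2}\ge1/h$.

For the block encoding, ancillas trade against queries rather than time.

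\begin{theorem}[Informal version of Theorems~\ref{thm:be-upper}
and~\ref{thm:be-lower}]
A fixed circuit with $a$ ancillas that block-encodes every $H$ to operator-norm
error $\eps<1/2$ makes at least $2^{n-a-1}$ uncontrolled queries, whatever its
normalization and evolution time. For $a\ge\log_2\log(1/\eps)+O(1)$ there is
such a circuit with $\Ot(\eps^{-1}+2^{n-a}\eps^{-3})$ forward queries,
normalization $O(\log^2(1/\eps))$ and evolution time $O(\log(1/\eps))$.
\end{theorem}

Thus $n+2\log_2(1/\eps)+O(1)$ ancillas give the same operator-norm guarantee as
the $2n$ of~\cite{KK26}, with the same costs up to logarithmic factors, and a
circuit with $\poly(n)$ queries needs $n-O(\log n)$. The lower bound is a
quantitative relative of the impossibility of controlling an unknown
unitary~\cite{AFCB14}.

These results have three limitations. Our sampler depends polynomially on the
inverse accuracy, where that of~\cite{KK26} depends on it polylogarithmically.
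Our sampling lower bound applies to the primitive, and does not imply that any
particular testing problem needs many ancillas. Our block-encoding lower bound
applies to a single circuit that is correct for all $H$, as in~\cite{KK26}, and
not to a random circuit that is usually correct for each $H$.

\subsection{Organization}
Section~\ref{sec:overview} outlines the arguments, and
Section~\ref{sec:prelim} defines the model and states the results we cite.
Sections~\ref{sec:sampler} and~\ref{sec:be} construct the sampler and the block
encoding. Section~\ref{sec:lower} proves the lower bounds.

\section{Technical Overview}
\label{sec:overview}

\subsection{Pauli Sampling in Two Stages}
Let $b\approx n-a$. We sort the terms of $H$ into classes according to which of
the first $b$ qubits they flip, and write $H=\sum_xH_x$. The class $x$ of a
random term can be sampled without ancillas, by evolving a computational basis
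state briefly and seeing which bits changed, as in~\cite{BCO26,CY26}. The rest
of the term's name has about $n+a$ bits, which fit in memory. But waiting for a
second term from the same class would take about $2^b/h^2$ time.

We speed this up by Hamiltonian reshaping~\cite{HTFS23}. Averaging removes all
classes except $x$ and $0$. A further projection, similar to the Trotterized
postselection of~\cite{KL25}, leaves a Rabi oscillation between the initial
state and the state that encodes $H_x$. The amplitude of that state then grows
linearly in time until the surviving class $H_0$ disturbs it. In a random
Clifford frame, a second-moment calculation shows that this disturbance has
typical strength $O(2^{-b}+2^{-b/2}h)$. The two terms lead to the costs $h^{-2}$
and $2^{b/2}/h$, respectively.

\subsection{Block Encoding}
To switch a query off coherently, one averages $H$ over conjugations until it
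vanishes. The average in~\cite{KK26} is exact and has $4^n$ terms. An
approximate average needs only $O(2^n)$ terms~\cite{HLSW04,Aub09}, and we apply
these in batches of about $2^a$. In the other direction, $Q$ queries with $a$
ancillas touch only a $Q2^a$-dimensional subspace when $H=0$ and the input is
fixed. A Hamiltonian equal to the identity on that subspace changes only the
global phase.

\subsection{Lower Bounds}
Add a term $zP$, with $P$ uniformly random, to a random background Hamiltonian.
Let $A(z)$ be the vector of amplitudes for the event that the algorithm outputs
$P$. If most terms have size $u=h/\sqrt s$, a correct sampler needs
$\norm{A(\pm u)}\approx s^{-1/2}$. We expand $A$ around $z=0$.

The constant term is negligible, since at $z=0$ the algorithm can only guess
$P$. The linear term is an integral over the moment at which a single copy of
$P$ is inserted into the run, as in the hybrid argument~\cite{BBBV97}. All
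information about $P$ must then pass through $n+a$ qubits, so the chance of
naming $P$ is at most about $2^{n+a}/4^n$, as in Nayak's bound~\cite{Nay99}.
For an algorithm with evolution time $T$, this gives
$\norm{A'(0)}\lesssim T2^{-(n-a)/2}$.

Memory does not limit the higher-order terms in the same way, because two
insertions can reveal the two halves of $P$ separately. The generic bound
$T^2u^2$ on these terms would give only $T\gtrsim s^{1/4}/h$. To reach
$\sqrt s/h$, we add \emph{decoys}: a few terms with larger, heavy-tailed
coefficients. The algorithm outputs only one Pauli, so it outputs each decoy
rarely, and $A$ must be small on average over the range of decoy coefficients.
But $A$ is band-limited, with bandwidth $T$. If $T$ is a small multiple of
$1/u$, this forces $A''$ to be small near zero, and the linear term has to
supply the whole amplitude.

\section{Preliminaries}
\label{sec:prelim}
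We write $\tr=2^{-n}\Tr$ and $\wh M(P)=\tr(PM)$. The normalized Frobenius norm
is given by $\norm{M}_2^2=\tr(M^\dagger M)=\sum_P\abs{\wh M(P)}^2$, the operator
norm is $\norm{M}_\infty$, and $\norm{v}$ is the length of a vector. The Pauli
spectrum of $H\ne0$ is the distribution $\Dc_H(P)=\wh H(P)^2/\norm{H}_2^2$. We
write $m=4^n-1$ for the number of non-identity Paulis.

A unitary on $n+a$ qubits is an \emph{$(\alpha,a,\eps)$-block encoding} of $H$
if its block $B$ with all $a$ ancillas in the zero state satisfies
$\norm{\alpha B-H}_\infty\le\eps$. The notation $\Ot$ hides factors
polylogarithmic in the inverse error.

\subsection{The model}

\begin{definition}
An \emph{$a$-ancilla algorithm} has $n+a$ qubits, a random seed and unlimited
classical memory. It alternates between arbitrary quantum instruments on its
qubits, whose outcomes it records, and queries $e^{-itH\otimes\Pi}$, where
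$t\in\Rbb$ and $\Pi$ is a projector on the ancillas. Every choice, including
when to stop, may depend on the seed and the record. For each seed there are
finitely many possible records. The algorithm has \emph{evolution time} $T$ if
the values $\abs t$ sum to at most $T$ on every record. It is \emph{forward} if
it always takes $t\ge0$ and $\Pi=I$.
\end{definition}

Instruments include measurements and resets, and may use any temporary
workspace. Only the qubits held during a query are counted. A bound on expected
time can be turned into a worst-case bound by truncation, at the cost of a
constant factor in time and a small constant in error.

\begin{definition}
Let $\Hc(n,s,h)$ be the set of traceless $n$-qubit Hamiltonians with at most $s$
non-zero Pauli coefficients, $\norm{H}_\infty\le1$ and $h/2\le\norm{H}_2\le2h$.
A \emph{$\gamma$-sampler} for this set is an algorithm whose output, for every
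$H$ in the set, is within total variation distance $\gamma$ of $\Dc_H$.
\end{definition}

Taking $s=4^n$ removes the sparsity promise.

\subsection{States and simulation}

\begin{fact}\label{fact:normalize}
If $v\ne0$ and $\norm{v'-v}\le\delta\norm v$ with $\delta<1$, then the unit
vectors along $v$ and $v'$ are within trace distance $\delta$.
\end{fact}

This holds because the trace distance is the sine of the angle between the two
lines.

\begin{fact}[Random product formula~\cite{Cam19}]\label{fact:qdrift}
Let $\norm{H}_\infty\le1$, and let $V$ be a random unitary on the system and
ancillas. Applying $N$ independent copies of $Ve^{-itH/N}V^\dagger$ implements
evolution for time $t$ under $\E[VHV^\dagger]$, with diamond-norm error
$O(t^2/N)$.
\end{fact}

\begin{fact}[Randomizing maps~\cite{Aub09}]\label{fact:randomize}
There is a constant $C_1$ such that, for all $\delta\in(0,1)$ and
$r\ge C_12^n/\delta^2$, there are $n$-qubit unitaries $V_1,\dots,V_r$ for which
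$\frac1r\sum_jV_j\rho V_j^\dagger$ is within $\delta$ of $I/2^n$ in trace norm
for every state $\rho$. By duality,
$\norm{\frac1r\sum_jV_j^\dagger HV_j}_\infty\le\delta\norm{H}_\infty$ for every
traceless Hermitian $H$.
\end{fact}

\begin{fact}[Chebyshev interpolation~{\cite[Section 4]{KK26}}]
\label{fact:interpolation}
For $\eps\in(0,1/2)$ there are $k=O(\log(1/\eps))$, times
$t_0,\dots,t_k\in[0,1]$ and real weights $\mu_j$ with $\sum_j\abs{\mu_j}=2k^2$,
such that $\norm{i\sum_j\mu_je^{-it_jH}-H}_\infty\le\eps/2$ whenever
$\norm{H}_\infty\le1$.
\end{fact}

\subsection{Band-limited functions}
Fix a Schwartz function $\kappa$ on $\Rbb$ whose Fourier transform equals $1$ on
$[-2,2]$.

\begin{fact}\label{fact:band}
If $f$ is entire and $\abs{f(y)}\le e^{\abs{\operatorname{Im}y}}$ for all $y$,
then $f''(y)=\int\kappa''(y-\xi)f(\xi)\,d\xi$ for all real $y$.
\end{fact}

By the Paley--Wiener--Schwartz theorem, the Fourier transform of $f$ is
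supported in $[-1,1]$. Hence $f=\kappa*f$, and we differentiate twice.

\subsection{Random matrices}

\begin{fact}[Moment universality~\cite{BvH24}]\label{fact:universality}
Let $X$ be a sum of independent, centered Hermitian random matrices, each of
operator norm at most $L$, and let $\sigma^2=\norm{\E X^2}_\infty$. Let $G$ be
the centered Gaussian Hermitian matrix whose entries have the same covariances
as those of $X$. For every integer $p\ge1$,
\[
  \abs*{(\E\tr X^{2p})^{1/2p}-(\E\tr G^{2p})^{1/2p}}
  =O\paren*{L^{1/3}\sigma^{2/3}p^{2/3}+Lp}.
\]
\end{fact}

\begin{lemma}\label{lem:norm}
Fix reals $z_1,\dots,z_s$, and let $\sigma^2=\sum_jz_j^2$ and
$L=\max_j\abs{z_j}$. Let $X=\sum_j\pm z_jP_j$, with independent uniform signs and
independent uniform non-identity Paulis $P_j$. Then
\[
  \E\norm{X}_\infty=O\paren*{\min\set{\sqrt n\,\sigma,\ \sigma+n^2L}}.
\]
\end{lemma}

\begin{proof}
The first bound is the matrix Khintchine inequality
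$\E\norm{X}_\infty\le\sigma\sqrt{2\ln2^{n+1}}$
\cite[Theorem 4.1.1]{Tro15}, applied with the $P_j$ fixed. For the second, use
Fact~\ref{fact:universality} with $p=n$. The Gaussian model is
$G=\sigma m^{-1/2}\sum_{P\ne I}g_PP$ with independent standard normal $g_P$.
This is the traceless part of a GUE matrix, so the standard tail bound for the
GUE norm gives $(\E\norm{G}_\infty^{2n})^{1/2n}=O(\sigma)$. Finally,
$\E\norm{X}_\infty\le\sqrt2(\E\tr X^{2n})^{1/2n}$ and
$(n^2L)^{1/3}\sigma^{2/3}\le\sigma+n^2L$.
\end{proof}

\section{Spectrum Sampling with Few Ancillas}
\label{sec:sampler}

This section proves the upper bound in Theorem~\ref{thm:inf-main}. It needs no
relation between $s$ and $h$.

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that the following holds. Let $1\le a\le n$,
$s\ge1$, $h\in(0,1]$ and $\gamma\in(0,1/3]$, with $n\ge2\log_2(C/\gamma)$. There
is a forward $a$-ancilla $\gamma$-sampler for $\Hc(n,s,h)$ with evolution time
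\[
  T=O\paren*{\frac1{\gamma^5h}\,
  \min\set*{\sqrt s,\ 2^{n/2},\ \frac1h+2^{(n-a)/2}}}.
\]
It makes $\poly(T/\gamma)$ queries.
\end{theorem}

Set $\eta=\gamma/C$, and define
\begin{align*}
  b&=\max\set*{n-a+1,\ \ceil{2\log_2(1/\eta)}},&
  K&=\min\set{s,2^b},\\
  \Lambda&=\min\set{1,\ 2h\sqrt s,\ 2h2^{n/2}},&
  \tau&=\eta^2\min\set{\sqrt K/h,\ K/\Lambda}.
\end{align*}
Then $b\le n$ and $\Lambda\ge h$. Every $H\in\Hc(n,s,h)$ has
$\norm{H}_\infty\le\Lambda$, because $\norm{H}_\infty$ is at most both
$\sqrt s\norm{H}_2$ and $2^{n/2}\norm{H}_2$.

The \emph{class} of a Pauli is the string $x\in\Fbb_2^b$ that marks where it has
an $X$ or a $Y$ among the first $b$ qubits. Classes add when Paulis are
multiplied. For an operator $M$, let $M_x$ be the sum of its terms of class $x$.
Define
\[
  w_x=\norm{H_x}_2^2,\qquad
  \rho_x=\frac{\norm{H_0H_x}_2}{\norm{H_x}_2}\quad\text{when }w_x>0.
\]
At most $K$ of the weights $w_x$ are non-zero.

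Conjugating every query by a known Clifford permutes the Pauli coefficients of
$H$ up to sign. We call this a \emph{change of frame}, and undo the permutation
on the final output. The algorithm is as follows.

\begin{enumerate}
\item Change frame by a uniformly random Clifford.

\item Prepare a uniformly random computational basis state, evolve it for time
$t_1=\eta/\Lambda$, and measure the first $b$ qubits. Let $x$ mark the bits that
changed. Repeat until $x\ne0$, at most $N_1=\ceil{1/(\eta t_1^2h^2)}$ times.

\item Run the procedure of Lemma~\ref{lem:class} for $x$ until it returns a
Pauli, at most $N_2=\ceil{1/\eta+K/(\eta^2\tau^2h^2)}$ times. Output that Pauli.
\end{enumerate}

If either loop runs out of attempts, the algorithm outputs the identity. We
start with the procedure used in the last step.

\begin{lemma}\label{lem:class}
For each $x\ne0$ there is a procedure that uses $n-b+1$ ancillas, evolves for
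time at most $\tau$ under an average of known conjugates of $H$, and either
fails or returns a Pauli. If $w_x>0$ and $\tau\rho_x\le\eta\le1/6$, it returns a
Pauli with probability $\Omega(\min\set{1,\tau^2w_x})$. Conditioned on this, its
output is within total variation distance $3\eta$ of $\Dc_{H_x}$.
\end{lemma}

\begin{proof}
A circuit of CNOT gates on the first $b$ qubits acts on classes by an invertible
linear map. After such a change of frame we may assume that $x=(0,\dots,0,1)$,
without changing $w_x$ or $\rho_x$. The Paulis of class $0$ or $x$ are then
those with only $I$ and $Z$ on the first $b-1$ qubits. So averaging $H$ over
conjugation by a random $Z$-string $Z^y$ on those qubits gives $H_0+H_x$.

Let $\ket\phi$ consist of $\ket+$ on each of the first $b-1$ qubits, and a Bell
pair between each of the other $n-b+1$ qubits and its own ancilla. The vectors
$P\ket\phi$, for $P$ of class $0$ or $x$, form an orthonormal basis. Let $E$
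project onto the span of those of class $x$, and let
\[
  \ket v=H_x\ket\phi/\sqrt{w_x},\qquad R=2(E+\ketbra\phi\phi)-I.
\]
Then $\ket v$ is a unit vector, measuring it in this basis gives $\Dc_{H_x}$,
and $\norm{H_0\ket v}=\rho_x$.

Average $H$ over conjugation by $R^eZ^y$, where $e$ is a uniform bit. The result
commutes with $R$. On the range of $E+\ketbra\phi\phi$ it is the compression of
$H_0+H_x$, which is
\[
  G=G'+H_0E,\qquad G'=\sqrt{w_x}\,(\ketbra v\phi+\ketbra\phi v).
\]
Here we used that $H$ is traceless, that $H_0$ commutes with $E$, and that
$EH_xE=0$. The procedure picks $t$ uniformly from $[0,\tau]$, prepares
$e^{-itG}\ket\phi$, and measures in the basis above. It returns the outcome $P$
if $P$ has class $x$, and fails otherwise.

Under $G'$ alone,
$e^{-itG'}\ket\phi=\cos(t\sqrt{w_x})\ket\phi-i\sin(t\sqrt{w_x})\ket v$. Put
$q=\min\set{1,\tau\sqrt{w_x}}$. Duhamel's formula gives
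\[
  \norm*{e^{-itG}\ket\phi-e^{-itG'}\ket\phi}
  \le\int_0^t\norm*{H_0Ee^{-irG'}\ket\phi}\,dr
  \le\tau\rho_xq\le\eta q.
\]
We also have $\E_t\sin^2(t\sqrt{w_x})\ge q^2/5$. When $\tau\sqrt{w_x}\le1$, this
follows from $\sin\theta\ge0.8\,\theta$ on $[0,1]$. Otherwise the expectation is
at least $\frac12-\frac1{4\tau\sqrt{w_x}}\ge\frac14$.

Regard $Ee^{-itG}\ket\phi$ and $-i\sin(t\sqrt{w_x})\ket v$ as square-integrable
functions of $t$. The second has norm at least $q/\sqrt5$, and their distance is
at most $3\eta$ times that norm. The squared norm of the first is the
probability of returning a Pauli, which is therefore $\Omega(q^2)$. The claim
about the output follows from Fact~\ref{fact:normalize}.
\end{proof}

The random frame makes $\rho_x$ small for a typical class.

\begin{lemma}\label{lem:frame}
Let $H\in\Hc(n,s,h)$. Choose the frame at random, and then choose $x$ with
probability $w_x/\norm{H}_2^2$. Then
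\[
  \E w_0\le2^{-b}\norm{H}_2^2
  \qquad\text{and}\qquad
  \E\rho_x^2\le2\cdot4^{-b}\Lambda^2+2^{-b}\norm{H}_2^2.
\]
\end{lemma}

\begin{proof}
A random Clifford sends a non-identity Pauli to a uniform non-identity Pauli, up
to sign. It sends a pair of distinct commuting non-identity Paulis to a uniform
such pair. There are $2^{2n-b}$ Paulis of class $0$. So a single Pauli, or both
members of such a pair, land in class $0$ with respective probabilities
\[
  p_1=\frac{2^{2n-b}-1}{4^n-1}\le2^{-b},\qquad
  p_2\le p_1\cdot\frac{2^{2n-b}-2}{2^{2n-1}-2}\le2\cdot4^{-b}.
\]
This gives the first claim.

View $H_0$ in the original frame, as a random partial sum of the terms of $H$.
The cross terms of anticommuting Paulis cancel in both $H_0^2$ and $H^2$, so
\[
  \E H_0^2=p_2H^2+(p_1-p_2)\norm{H}_2^2\,I.
\]
The operators $H_0H_x$ lie in different classes, and are therefore orthogonal.
Hence
\[
  \E\rho_x^2
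  =\frac{\E\sum_x\norm{H_0H_x}_2^2}{\norm{H}_2^2}
  =\frac{\E\tr(H_0^2H^2)}{\norm{H}_2^2}
  \le p_2\Lambda^2+p_1\norm{H}_2^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm uses $n-b+1\le a$ ancillas. Suppose first that the averaged
evolutions of Lemma~\ref{lem:class} are exact.

Since $2^{-b}\le\eta^2$, Lemma~\ref{lem:frame} shows that
$w_0\le\eta\norm{H}_2^2$ except with probability $\eta$. Fix such a frame, and
let $U=e^{-it_1H}$. One attempt in step 2 produces $x$ with probability
$\norm{U_x}_2^2$. Moreover,
\[
  \norm{(U-U_0)+it_1(H-H_0)}_2
  \le\norm{U-I+it_1H}_2
  \le\tfrac12t_1^2\Lambda\norm{H}_2
  \le\eta t_1\norm{H-H_0}_2.
\]
So an attempt succeeds with probability $\Omega(t_1^2h^2)$, and all $N_1$
attempts fail with probability $O(\eta)$. By Fact~\ref{fact:normalize}, the
resulting $x$ is within $2\eta$ of the distribution $w_x/\norm{H}_2^2$. At a
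cost of $O(\eta)$ in total variation, we may therefore assume that the frame and
$x$ are distributed exactly as in Lemma~\ref{lem:frame}.

Under that distribution, with probability $1-O(\eta)$,
\[
  x\ne0,\qquad w_x\ge\eta\norm{H}_2^2/K,\qquad\tau\rho_x\le\eta.
\]
The second condition uses that at most $K$ classes have non-zero weight. The
third is Markov's inequality, since
$\E(\tau\rho_x)^2\le\tau^2(2\Lambda^2/K^2+4h^2/K)\le6\eta^4$. When all three
hold, Lemma~\ref{lem:class} shows that step 3 needs
$O(1+K/(\eta\tau^2h^2))=O(\eta N_2)$ attempts in expectation. It thus fails with
probability $O(\eta)$, and otherwise its output is within $3\eta$ of
$\Dc_{H_x}$. Since $\Dc_H=\sum_x(w_x/\norm{H}_2^2)\Dc_{H_x}$, the total error is
$O(\eta)$.

The evolution time is at most
\[
  T=N_1t_1+N_2\tau
  =O\paren*{\frac\Lambda{\eta^2h^2}+\frac\tau\eta+\frac K{\eta^2\tau h^2}}
  =O\paren*{\frac1{\eta^4h}\paren*{\sqrt K+\frac\Lambda h}}.
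\]
Here $\sqrt K=O(\eta^{-1}\min\set{\sqrt s,2^{(n-a)/2}})$ and
$\Lambda/h\le2\min\set{1/h,\sqrt s,2^{n/2}}$, which gives the stated bound.

Finally, implement the averaged evolutions by Fact~\ref{fact:qdrift}, in steps
of length at most $\eta/T$. This leaves the evolution time unchanged, adds
$O(\eta)$ error in total, and uses $\poly(T/\eta)$ queries. For a large enough
$C$ the error is at most $\gamma$.
\end{proof}

\section{Block Encoding with Few Ancillas}
\label{sec:be}

We keep the linear combination of unitaries from~\cite{KK26}, and change only
how its controlled evolutions are built. Gates that do not depend on $H$ are not
charged.

\begin{theorem}\label{thm:be-upper}
Let $\eps\in(0,1/2)$, let $k=O(\log(1/\eps))$ be as in
Fact~\ref{fact:interpolation}, and let $a\ge\ceil{\log_2(k+1)}$. There is a
unitary circuit that is a $(2k^2,a,\eps)$-block encoding of every traceless $H$
with $\norm{H}_\infty\le1$. It makes $\Ot(\eps^{-1}+2^{n-a}\eps^{-3})$ forward,
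uncontrolled queries, with evolution time at most $k+1$.
\end{theorem}

\begin{proof}
Use $\ceil{\log_2(k+1)}$ ancillas as an index register, and the other $a'$ as a
work register. The work register is put into the uniform superposition $\ket+$
at the start, and this is undone at the end. Let $R=2\ketbra++-I$ act on it. Set
\[
  \delta=\frac\eps{8k^2(k+1)},\qquad
  M=\ceil*{\frac{C_12^{n-a'}}{\delta^2}},\qquad r=M2^{a'}.
\]
Label the $r$ unitaries of Fact~\ref{fact:randomize} as $V_{l,y}$, with
$1\le l\le M$ and $y\in\set{0,1}^{a'}$.

Fix $j\in\set{0,\dots,k}$, and let $J=\ketbra jj$ act on the index register.
Define
\[
  W_l=J\otimes I+(I-J)\otimes\sum_y\ketbra yy\otimes V_{l,y},\qquad
  \overline H=\frac1{2M}\sum_{l=1}^M\sum_{e\in\set{0,1}}R^eW_l^\dagger HW_lR^e.
\]
The operator $\overline H$ commutes with $R$. When the work register is in the
state $\ket+$, it acts as
\[
  J\otimes H+(I-J)\otimes\frac1r\sum_{l,y}V_{l,y}^\dagger HV_{l,y},
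\]
which is within $\delta$ of $J\otimes H$. The $2M$ summands of $\overline H$
have total norm at most $1$, and evolution under each takes one query. So the
first-order Trotter formula with $\ceil{1/\delta}$ rounds implements
$e^{-it_j\overline H}$ to error $\delta$, in evolution time $t_j$. On inputs
whose work register is $\ket+$, this circuit is within $2\delta$ of
$e^{-it_jJ\otimes H}$.

The ideal operations leave the work register alone. Composing the $k+1$ circuits
therefore implements $\prod_je^{-it_j\ketbra jj\otimes H}$ on such inputs, with
error at most $2(k+1)\delta$. Prepare the index register with amplitudes
$\sqrt{\abs{\mu_j}/2k^2}$, apply this composition and the phases
$i\operatorname{sgn}(\mu_j)$, and undo the preparation. The zero block of the
result, multiplied by $2k^2$, is within $4k^2(k+1)\delta=\eps/2$ of
$i\sum_j\mu_je^{-it_jH}$, and hence within $\eps$ of $H$. The number of queries
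is $2M(k+1)\ceil{1/\delta}$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{Sampling with Limited Memory}

\begin{theorem}\label{thm:lower}
There are constants $c\in(0,1/4)$ and $n_0$ such that the following holds. Let
$n\ge n_0$, $a\ge0$ and $s\ge1$ be integers, let $h>0$, and suppose that
\begin{equation}\label{eq:range}
  h\le c\ \text{ and }\ s\ge n^5,
  \qquad\text{or}\qquad h\le c/\sqrt n.
\end{equation}
Then every $a$-ancilla $(1/3)$-sampler for $\Hc(n,s,h)$, forward or not, has
evolution time
\[
  \Omega\paren*{\frac1h\min\set*{\sqrt s,\ 2^{(n-a)/2}}}.
\]
\end{theorem}

Fix an $a$-ancilla algorithm with evolution time $T$ that outputs a Pauli. By
recording more outcomes, we may assume that each outcome of each instrument has
a single Kraus operator. For a fixed seed, the algorithm is then a finite tree.
A leaf $\ell$ has an unnormalized final state
\[
  \Psi_\ell(H)=K_qe^{-it_qH\otimes\Pi_q}K_{q-1}\cdots
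  K_1e^{-it_1H\otimes\Pi_1}K_0\ket0,
\]
where $q$ and all the $K_j$, $t_j$ and $\Pi_j$ are determined by $\ell$. This is
defined for every Hermitian $H$, whether or not it satisfies the promise. Let
$\Psi^P(H)$ be the direct sum of $\Psi_\ell(H)$ over the leaves that output $P$.
The probability of outputting $P$ is $\norm{\Psi^P(H)}^2$.

The next lemma is the only place where the memory bound is used.

\begin{lemma}\label{lem:sensitivity}
For every seed and every Hermitian $H$,
\[
  \sum_{P\in\Pbb_n}\norm*{\frac d{dz}\Psi^P(H+zP)\Big|_{z=0}}^2\le2^{n+a}T^2.
\]
\end{lemma}

\begin{proof}
Let $\ell$ be a leaf with output $P$, and let $r\in[0,T]$. Consider the query
that is running on the path to $\ell$ when the time spent so far equals $r$,
where each query occupies a half-open interval. Say that it has parameters $t$
and $\Pi$. Define $X_\ell(r)$ like $\Psi_\ell(H)$, but with
$-i\operatorname{sgn}(t)P\otimes\Pi$ inserted at that moment. If no query is
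running, set $X_\ell(r)=0$. By Duhamel's formula,
\[
  \frac d{dz}\Psi_\ell(H+zP)\Big|_{z=0}=\int_0^TX_\ell(r)\,dr.
\]
By the triangle inequality in the direct sum over all leaves, it suffices to
show that $\sum_\ell\norm{X_\ell(r)}^2\le2^{n+a}$ for each $r$.

Let $\nu$ range over the nodes of the tree whose query is running at time $r$,
and let $\phi_\nu$ be the unnormalized state there at that moment. No such node
is a descendant of another, so $\sum_\nu\norm{\phi_\nu}^2\le1$. Since $H$ is
fixed, the rest of the run from $\nu$ is a POVM $\set{M_{\nu,P}}_P$ on $n+a$
qubits, indexed by the output. Put $\phi_{\nu,P}=(P\otimes\Pi_\nu)\phi_\nu$,
which is no longer than $\phi_\nu$. Then
\[
  \sum_\ell\norm{X_\ell(r)}^2
  =\sum_\nu\sum_P\langle\phi_{\nu,P},M_{\nu,P}\phi_{\nu,P}\rangle
  \le\sum_\nu\norm{\phi_\nu}^2\sum_P\Tr M_{\nu,P}
  \le2^{n+a}.\qedhere
\]
\end{proof}

We now define the hard distribution. We may assume that $s\le2^n/10$. Indeed,
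for large $n$, replacing a larger $s$ by $\floor{2^n/10}$
preserves~\eqref{eq:range}, shrinks the set of inputs, and changes the claimed
bound by at most a constant factor.

Let $\pi(\xi)=5(1+\abs\xi)^{-11}$. This is a probability density with
\[
  \E_\pi\xi^2=\frac1{36},\qquad
  \Pr_\pi[\abs\xi>y]=(1+y)^{-10}.
\]
Since $\kappa$ is Schwartz, there is an absolute constant $C_0$ with
\begin{equation}\label{eq:kernel}
  \abs{\kappa''(y-\xi)}\le C_0\,\pi(\xi)
  \qquad\text{for all }\abs y\le1\text{ and }\xi\in\Rbb.
\end{equation}
Set $\beta=\min\set{1/20,1/(8C_0)}$ and $u=h/\sqrt s$. Let
\[
  H=\sum_{j=1}^sz_jP_j,
\]
where the $P_j$ are uniform non-identity Paulis and all choices are independent.
With probability $1-\beta^2$, the index $j$ is \emph{light}, and $z_j=\pm u$
with a uniform sign. Otherwise $j$ is a \emph{decoy}, and $z_j=\xi_ju/\beta$
with $\xi_j\sim\pi$.

\begin{lemma}\label{lem:light}
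Assume~\eqref{eq:range}, with $c$ small enough and $n$ large enough. On this
random $H$, a $(1/3)$-sampler for $\Hc(n,s,h)$ outputs $P_j$ for some light $j$
with probability at least $1/4$.
\end{lemma}

\begin{proof}
Consider the following events.
\begin{enumerate}[(i)]
\item The $P_j$ are distinct. This fails with probability at most
$s^2/(2m)\le0.01$.
\item At least $2s/3$ indices are light. This fails with probability at most
$3\beta^2\le0.01$.
\item The sum of $z_j^2$ over the decoys is at most $h^2/3$. Its expectation is
$h^2/36$, so this fails with probability at most $1/12$.
\item $\norm{H}_\infty\le1$.
\end{enumerate}
For (iv), condition on the $\abs{z_j}$ and apply Lemma~\ref{lem:norm}. We have
$\E\sigma^2\le2h^2$. The tail of $\pi$ gives $\E L=O(us^{1/10})=O(hs^{-2/5})$,
since $\beta$ is a constant. So $\E\norm{H}_\infty$ is $O(h)$ when $s\ge n^5$,
and $O(h\sqrt n)$ for every $s$. For small $c$, event (iv) fails with
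probability at most $0.1$.

All four events hold with probability at least $3/4$. In that case
$\frac23h^2\le\norm{H}_2^2\le\frac43h^2$, so $H\in\Hc(n,s,h)$, and the light
terms have mass at least $2/3$ under $\Dc_H$. The sampler then outputs one of
them with probability at least $1/3$.
\end{proof}

Write $H'=\sum_{j\ge2}z_jP_j$, and define
\[
  A(z)=\Psi^{P_1}(H'+zP_1).
\]
For each $z$, this is a random vector that depends on the seed, on $P_1$ and on
$H'$. We measure random vectors by $\norm{A}_{L^2}=(\E\norm A^2)^{1/2}$. Thus
$\norm{A(z)}_{L^2}^2$ is the probability of outputting $P_1$, given that
$z_1=z$. The decoys give us control over the second derivative of $A$.

\begin{lemma}\label{lem:decoy}
If $T\le\beta/u$, then
$\norm{A(\pm u)-A(0)\mp uA'(0)}_{L^2}\le C_0\beta/\sqrt s$.
\end{lemma}

\begin{proof}
Let $g(y)=A(yu/\beta)$. The number of indices $j$ for which $P_j$ is the output
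is at most one plus the number of pairs $j<j'$ with $P_j=P_{j'}$. Its
expectation is therefore at most $2$. Counting only the decoys, and using the
symmetry between indices, we get
\begin{equation}\label{eq:decoy}
  s\beta^2\int\pi(\xi)\norm{g(\xi)}_{L^2}^2\,d\xi\le2.
\end{equation}

For complex $z$, we have
$\norm{e^{-it(H'+zP_1)\otimes\Pi}}_\infty\le e^{\abs t\abs{\operatorname{Im}z}}$.
So once the seed, $P_1$ and $H'$ are fixed, each coordinate of $g$ is an entire
function of modulus at most
$e^{(Tu/\beta)\abs{\operatorname{Im}y}}\le e^{\abs{\operatorname{Im}y}}$. Apply
Fact~\ref{fact:band} to each coordinate. For $\abs y\le1$, Minkowski's
inequality and~\eqref{eq:kernel}, followed by Cauchy--Schwarz
and~\eqref{eq:decoy}, give
\[
  \norm{g''(y)}_{L^2}
  \le C_0\int\pi(\xi)\norm{g(\xi)}_{L^2}\,d\xi
  \le\frac{\sqrt2\,C_0}{\beta\sqrt s}.
\]
The vector in the statement is $g(\pm\beta)-g(0)\mp\beta g'(0)$. By Taylor's
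formula, its norm is at most $\beta^2/2$ times this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $T>\beta/u=\beta\sqrt s/h$, we are done. So assume that $T\le\beta/u$. By
Lemma~\ref{lem:light} and a union bound over the indices,
\[
  \sqrt s\,\max_\pm\norm{A(\pm u)}_{L^2}\ge\frac12.
\]
The Pauli $P_1$ is uniform on $m$ values, and is independent of $H'$ and of the
seed. Hence $\norm{A(0)}_{L^2}^2\le1/m$. For the same reason,
Lemma~\ref{lem:sensitivity}, applied at $H'$, gives
$\norm{A'(0)}_{L^2}^2\le2^{n+a}T^2/m$. Combining these bounds with
Lemma~\ref{lem:decoy}, and using $u\sqrt s=h$, we obtain
\[
  \frac12\le\sqrt{\frac sm}+hT\sqrt{\frac{2^{n+a}}m}+C_0\beta.
\]
The first and last terms are at most $1/8$ each. Therefore
$hT\ge\frac14\sqrt{m/2^{n+a}}\ge\frac15\,2^{(n-a)/2}$.
\end{proof}

The bound carries over to the unitary setting.

\begin{corollary}\label{cor:unitary}
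There is a constant $\gamma_0>0$ such that the following holds for $n\ge n_0$.
Suppose that an algorithm with $a$ ancillas samples within total variation
distance $\gamma_0$ of $(\abs{\wh U(P)}^2)_P$ for every $n$-qubit unitary $U$,
using at most $Q$ queries to $U$, $U^\dagger$ and their controlled versions.
Then $Q=\Omega(2^{(n-a)/2})$.
\end{corollary}

\begin{proof}
Let $H\in\Hc(n,4^n,c)$ and $U=e^{-iH/10}$. The non-identity part of $U$ is
within $\frac1{20}\norm{H/10}_2$ of $-iH/10$. So a sample from the spectrum of
$U$ differs from the identity with probability at least a constant $p_0$.
Conditioned on this, it is within $1/20$ of $\Dc_H$, by
Fact~\ref{fact:normalize}. Take $\gamma_0$ much smaller than $p_0$. Then the
first non-identity output in $O(1/p_0)$ runs gives a $(1/3)$-sampler with
evolution time $O(Q)$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\subsection{Sampling without Time Reversal}
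The remaining term in Theorem~\ref{thm:inf-main} does not depend on memory. It
follows from the result below, with a rescaling as
in~\cite[Section 6]{KK26}.

\begin{fact}[{\cite[Lemma 3.2 and Theorem 3.10]{GLZ26}}]\label{fact:glz}
For each $\theta\in(0,1/2)$ there is a distribution on $[-1,1]$, with mean $0$
and variance $\theta^2$, that has the following property. Let $D$ be a diagonal
Hamiltonian with independent entries from this distribution. Distinguishing $D$
from the zero Hamiltonian with constant advantage takes forward evolution time
$\Omega(1/\theta^2)$, with any number of ancillas.
\end{fact}

\begin{lemma}\label{lem:forward}
Let $h<1/4$ and $\min\set{s,2^n}\ge512$. Every forward $(1/3)$-sampler for
$\Hc(n,s,h)$ has evolution time
$\Omega(h^{-1}\min\set{h^{-1},\sqrt s,2^{n/2}})$.
\end{lemma}

\begin{proof}
Let $d$ be the largest power of two that is at most $\min\set{s,2^n}$, and let
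$\theta=\max\set{2h,10/\sqrt d}<1/2$. Draw $D$ from Fact~\ref{fact:glz} on
$\log_2d$ of the qubits, and put $H=\frac h\theta(D-\tr(D)I)$. This Hamiltonian
has at most $s$ terms, and $\norm{H}_\infty\le1$. By Chebyshev's inequality,
\[
  \Pr[\abs{\tr D^2-\theta^2}>\theta^2/2]\le\frac4{\theta^2d}\le0.04,\qquad
  \Pr[(\tr D)^2>\theta^2/4]\le\frac4d\le0.01.
\]
So $H\in\Hc(n,s,h)$ with probability at least $0.95$, and the sampler outputs a
non-identity $Z$-string with probability greater than $0.6$. If we conjugate $H$
by Hadamards, the same holds for non-identity $X$-strings. On the zero
Hamiltonian, one of these two events has probability at most $1/2$. A sampler
with evolution time $T$ thus distinguishes $D$ from zero while evolving under
$D$ for time $Th/\theta$. Hence $T=\Omega(1/(h\theta))$.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $\gamma\in(0,1/3]$. Let $n$ be large enough, let $1\le a\le n$, and
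assume~\eqref{eq:range}. The least evolution time of a forward $a$-ancilla
$\gamma$-sampler for $\Hc(n,s,h)$ is
\[
  \Theta\paren*{\frac1h\,\min\set*{\sqrt s,\ 2^{n/2},\ \frac1h+2^{(n-a)/2}}},
\]
with constants that depend only on $\gamma$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. The minimum above is at most
\[
  \min\set{\sqrt s,2^{(n-a)/2}}+\min\set{h^{-1},\sqrt s,2^{n/2}},
\]
so the lower bound follows from Theorem~\ref{thm:lower} and
Lemma~\ref{lem:forward}. If $s<512$, the expression is $O(1/h)$, and
Theorem~\ref{thm:lower} alone suffices.
\end{proof}

\subsection{Block Encoding}

\begin{theorem}\label{thm:be-lower}
Consider a circuit on $n+a$ qubits that consists of fixed unitaries and $Q$
uncontrolled queries $e^{-it_jH}\otimes I$, with fixed times $t_j\in\Rbb$.
Suppose that, for some $\alpha$ and some $\eps<1/2$, it is an
$(\alpha,a,\eps)$-block encoding of every traceless $H$ with
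$\norm{H}_\infty\le1$. Then $Q\ge2^{n-a-1}$.
\end{theorem}

\begin{proof}
Let $B_H$ be the zero block of the circuit. Fix a unit vector $\ket\psi$, and
run the circuit on $\ket\psi\ket{0^a}$ with $H=0$. Just before each query, the
reduced state of the queried register has rank at most $2^a$. The supports of
these states, together with $\ket\psi$, span a subspace of dimension at most
$Q2^a+1$.

Suppose that $Q2^a<2^{n-1}$. Then this subspace lies in one of dimension exactly
$2^{n-1}$. Let $H$ equal $+1$ on the larger subspace and $-1$ on its orthogonal
complement, so that $H$ is traceless. By induction on $j$, the $j$th query to
$H$ only multiplies the state by $e^{-it_j}$. Hence
\[
  \norm{\alpha B_H\ket\psi}=\norm{\alpha B_0\ket\psi}\le\eps.
\]
But $H\ket\psi=\ket\psi$, so the left-hand side is at least $1-\eps>\eps$, a
contradiction.
\end{proof}

\end{document}
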